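\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{claim}{Claim}[section]
\newtheorem*{namedthm}{\thmtitle}
\newcommand{\thmtitle}{}
\newenvironment{named}[1]{\renewcommand{\thmtitle}{#1}\begin{namedthm}}{\end{namedthm}}
\newcommand{\Ex}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\PO}{\mathbf{PO}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{Pareto Optima under Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take an arbitrary set of solutions in $\{0,1\}^n$, with one arbitrary objective and $d$ linear ones. Moitra and O'Donnell showed that if the coefficients are independent and have densities at most $\phi$, then for fixed $d$ and $\phi$ there are $O(n^{2d})$ Pareto optima in expectation. We ask how much of this survives without independence. Let an adversary choose the distribution of each variable's coefficients after seeing the earlier ones. For $d=1$ and $1\le\phi\le2^{o(\sqrt n)}$, we show that the largest possible expected number of Pareto optima is $2^{(1+o(1))\sqrt{2n}}$. More generally, for $\phi\ge1$ and $d^5\log^2(2\phi)=o(n)$ it is $2^{\Theta(\sqrt{dn})}$, and we find the constant in the exponent to within a factor $\sqrt2$. We also give an example with uniform, $\Omega(n)$-wise independent coefficients and $2^{\Omega(n)}$ Pareto optima.

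The lower bounds prepare a ``menu'' of instances, one of which is likely to fit the first few coefficients extremely well. The signs of the remaining coefficients then select that instance. The upper bound is an entropy argument. It shows that the near-ties which make a Pareto set large must be paid for by the $n$ bits of a single solution.
\end{abstract}

\section{Introduction}

We study how many Pareto optima a smoothed binary optimization problem can have when its random coefficients are not fully independent.

\subsection{Pareto optima in smoothed analysis}

A solution to a problem with several objectives is \emph{Pareto optimal} if no other solution is at least as good in all of them. Many exact algorithms list these solutions, and their number can be exponential even for two linear objectives. Beier and V\"ocking~\cite{BV04} explained the rarity of such examples using the smoothed analysis of Spielman and Teng~\cite{ST04}. In the resulting \emph{$\phi$-semirandom} model, an adversary fixes the solution set and one objective. It also chooses a density on $[-1,1]$, bounded by $\phi$, for each coefficient of $d$ further linear objectives. The coefficients are then drawn independently.

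\subsection{Dependent noise}

This model makes two assumptions: no coefficient can be predicted accurately, and the coefficients are independent. The first is the point of smoothed analysis. The second is harder to defend. A price set today may contain fresh noise and still respond to yesterday's prices.

The standard way to keep the first assumption and drop the second is to let the adversary choose each distribution after seeing the earlier outcomes. For bits this is the semi-random source of Santha and Vazirani~\cite{SV86}. Haghtalab, Roughgarden and Shetty~\cite{HRS21} studied such \emph{adaptive} smoothed adversaries in online learning, discrepancy minimization and online optimization. In each case they obtained nearly the same guarantees as for independent inputs. A second standard relaxation is limited independence.

\subsection{Previous work}

All of the following results assume independent coefficients. For $d=1$, Beier, R\"oglin and V\"ocking~\cite{BRV07} bounded the expected number of Pareto optima by $O(\phi n^2)$. R\"oglin and Teng~\cite{RT09} gave a polynomial bound for each fixed $d$. Moitra and O'Donnell~\cite{MO10} improved it to $2(4\phi d)^{d(d+1)/2}n^{2d}$ and asked about higher moments. For quasiconcave densities and constant $c$, Brunsch and R\"oglin~\cite{BR15} bounded the $c$'th moment by $O((n^{2d}\phi^d)^c)$. They also treated general densities, with a larger power of $\phi$. Brunsch, Goyal, Rademacher and R\"oglin~\cite{BGRR14} proved lower bounds of $\Omega(n^2\phi)$ for $d=1$ and $\Omega(n^{d-1.5}\phi^d)$ for $d\ge2$, when $\phi$ is not too large.

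The argument of~\cite{MO10} uses remarkably little randomness at a time. Each probability in it is estimated after all but at most $d(d+1)/2$ coefficients have been revealed. One might therefore hope that it extends to dependent noise. We know of no published bound for either relaxation above.

\subsection{Our contribution}

We determine what becomes of the Moitra--O'Donnell theorem against an adaptive adversary. For two objectives ($d=1$) and $1\le\phi\le 2^{o(\sqrt n)}$, the worst-case expected number of Pareto optima is $2^{(1+o(1))\sqrt{2n}}$. For larger $d$, provided $d^5\log^2(2\phi)=o(n)$, it is $2^{\Theta(\sqrt{dn})}$. So smoothing still rules out exponential growth for every solution set, but no polynomial bound is possible.

The lower bound needs only $\phi=1$ and one round of adaptivity. The upper bound allows $n$ rounds and correlations among the coefficients of one variable, and its leading term does not involve $\phi$.

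Limited independence can do more damage. We give an example with exponentially many Pareto optima whose coefficients are uniform and $\Omega(n)$-wise independent. Finally, in the original independent model, we show for fixed $d$ that the worst-case $c$'th moment is $2^{\Theta(dc^2)}$ when $\log(n\phi)\ll c\le\sqrt n$. Here too we find the leading constant for $d=1$.

All our examples use the freedom, present in~\cite{MO10}, to choose the solution set and the last objective arbitrarily.

\section{Our result and approach}

\subsection{Problem definitions}

\paragraph{Notation.} Logarithms are to base $2$, $h$ is the binary entropy function, and $u^+=\max(u,0)$. As in~\cite{MO10}, the \emph{values} form a matrix $V\in[-1,1]^{d\times n}$ with rows $V^i$ and columns $V_j$, and a solution is a column vector $x$ with entries $x^j$. We write $V_{\le j}$ for the first $j$ columns, $x^{>j}$ for the \emph{suffix} $(x^{j+1},\dots,x^n)$, and so on. Vectors are compared entrywise, and $\one$ is the all-ones vector.

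\paragraph{Instances.} All objectives are maximized. The first $d$ objectives of $x$ are the entries of $Vx$. The last objective is injective and fixed in advance, so only the order it induces matters. An \emph{instance} is thus a linearly ordered set $\cS\subseteq\{0,1\}^n$, where ``earlier'' means better in the last objective. A solution $x$ is Pareto optimal if and only if no earlier $y$ has $Vy\ge Vx$. The set of Pareto optima is $\PO$.

\paragraph{Adaptive sources.} A random matrix $V$ is an \emph{adaptive $\phi$-source} if, for each $j$, the conditional law of $V_j$ given $V_{<j}$ has a density on $[-1,1]^d$ bounded by $\phi^d$. This is the adversary of~\cite{HRS21} on the domain $[-1,1]^d$, and it includes the $\phi$-semirandom model. Let $\Ad(n,d,\phi)$ be the supremum of $\Ex|\PO|$ over all instances and all adaptive $\phi$-sources. The instance is still fixed before any value is drawn.

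\subsection{Our result}

\begin{named}{Main Theorem}
Let $d=d(n)\ge1$ and $\phi=\phi(n)\ge1$ satisfy $d^5\log^2(2\phi)=o(n)$. Then
\[
(1-o(1))\,d\sqrt{\frac{2n}{2d-1}}\ \le\ \log\Ad(n,d,\phi)\ \le\ (1+o(1))\sqrt{2dn}.
\]
In particular, $\Ad(n,1,\phi)=2^{(1+o(1))\sqrt{2n}}$.
\end{named}

The two sides differ by the factor $\sqrt{2-1/d}$. The next two theorems reuse parts of the proof.

\begin{named}{Limited Independence Theorem}
Fix $d\ge1$ and $0<\kappa<1/2$. There are instances and random matrices $V$, with every set of at most $\kappa n$ columns independent and uniform on $[-1,1]^d$, such that $|\PO|\ge2^{\Omega(\sqrt n)}$ with probability $1-o(1)$. If $\kappa$ is below a certain absolute constant, the bound improves to $2^{\Omega(n)}$.
\end{named}

\begin{named}{Moment Theorem}
If the values are independent with densities at most $\phi$, then for every instance and every integer $c\ge1$,
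\[
\Ex\bigl[|\PO|^c\bigr]\le(16dn^2\phi)^{dc}\,2^{dc(c+1)/2}.
\]
For fixed $d$ and sufficiently large $c\le\sqrt n$, some instance with independent uniform values has
\[
\log\Ex\bigl[|\PO|^c\bigr]\ge\frac{d^2c^2}{4d-2}-O(c\log c).
\]
\end{named}

Our interest in the last theorem is the dependence on $c$. For $d=1$ and $\log(n\phi)\ll c\le\sqrt n$, both bounds on the moment are $2^{(1/2+o(1))c^2}$.

\subsection{Our approach}

This subsection is informal, and we take $d=1$ until its last paragraph.

\paragraph{Buying coincidences.} Suppose $k$ disjoint groups of variables have signed sums close to $2^{-1},\dots,2^{-k}$. Then we know the order of all $2^k$ combinations of these groups, and a suitable last objective makes them all Pareto optimal. This coincidence has probability about $2^{-k^2/2}$. So we prepare a menu of about $2^{k^2/2}$ groupings, all on the same $o(n)$ variables. The remaining bits of a solution name an entry of the menu. After seeing the first values, the adversary sets the signs of the others to favor the entry that fits. There are nearly $n$ bits for the name, so we can afford $k^2/2\approx n$.

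\paragraph{Why nothing is cheaper.} Choose a random Pareto optimum $x$ out of $2^k$. Typically about $2^{k-s}$ others lie within $2^{-s}$ of it. Arrange them in a binary tree by reading bits from last to first. At a branching at coordinate $j$, the value $V_j$ has produced a near-tie, and a given near-tie has probability about $2^{-s}$. We would like to say that $x$ passes $k-s$ branchings, and that at each of them it carries $s$ bits of information about $V_j$. Since $x$ has only $n$ bits, integrating over $s$ would give $k^2/2\le n$.

\paragraph{The difficulty.} A near-tie is unlikely only from the viewpoint of the \emph{later} of the two solutions. If the tree is unbalanced, $x$ is nearly always on the earlier side, and the argument loses a factor $\log n$. We repair this by showing that almost all the information about $V_j$ lies in the suffix $x^{>j}$, which the two sides share. That step uses the lossy argument itself, at a much coarser scale.

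\paragraph{More objectives.} In the upper bound, $k-s$ becomes $k-ds$. In the lower bound, we order the solutions by the sum of their $d$ objectives, and add groups on which this sum almost vanishes. These groups spread the solutions along hyperplanes, where they rarely dominate one another.

\paragraph{Borrowed ideas.} Our near-ties are a form of the loser gap of Beier and V\"ocking~\cite{BV06}. Splitting the solutions according to one bit is the device of~\cite{BRV07,MO10}. Bounding the effect of a selection by the information it carries is a familiar idea; see for example~\cite{RZ16}. Our second moment calculation follows the pattern used for random subset sums~\cite{KKLO86,IN96}. For limited independence we use Gallager's codes~\cite{Gal63} and the coset coding of Ozarow and Wyner~\cite{OW84}.

\section{Outline of the proof}

Here we deduce the Main Theorem from six lemmas. One is proved immediately, and the others in Sections~\ref{sec:menu}--\ref{sec:suffix}.

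\subsection{Menus}

A \emph{menu} is a list of instances on a common set of variables.

\begin{named}{Menu Lemma}
Let $d\ge1$ and $a\ge18$ be integers. Put $k=da$ and $\ell=14+\lceil2a/\log k\rceil$. There is a menu of at most
\[
2^{(d-1/2)a^2+O(k\log k)}
\]
instances on $k\ell$ variables such that, for independent values uniform on $[-1,1]$, with probability at least $1-9/k$ some instance on the menu has at least $2^{k-1}$ Pareto optima. The implied constant is absolute.
\end{named}

Suppose we have a menu on $n_1$ variables and a code $C\subseteq\{0,1\}^{n_2}$. Label each $\sigma\in C$ with an instance $\cS_\sigma$ from the menu. The \emph{combined instance} consists of the pairs $(x,\sigma)$ with $\sigma\in C$ and $x\in\cS_\sigma$. It is ordered first by $\sigma$, arbitrarily, and then as in $\cS_\sigma$. We call the last $n_2$ entries of $V^1$ the \emph{selectors}. They \emph{spell} the word that has a $1$ exactly where they are positive.

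\begin{named}{Selection Lemma}
Suppose $C$ has minimum distance at least $3\delta n_2$, and $n_1<\delta^2n_2$. Suppose the selectors spell $\sigma\in C$, and at most $2\delta n_2$ of them have absolute value below $\delta$. If $x$ is Pareto optimal in $\cS_\sigma$, then $(x,\sigma)$ is Pareto optimal in the combined instance.
\end{named}
\begin{proof}
No pair with the same codeword dominates $(x,\sigma)$. Changing the codeword lowers the first objective by the sum of $|V^1_j|$ over the changed positions, which is at least $\delta^2n_2$. Changing $x$ recovers at most $n_1$.
\end{proof}

In our applications the absolute values of the selectors are independent and uniform on $[0,1]$. By Chebyshev's inequality, the condition on them fails with probability at most $1/(\delta n_2)$.

\subsection{Proof of the Main Theorem: the lower bound}

Put $\delta=(\log n)^{-1/3}$, $n_1=\lfloor n/(\log n)^{3/4}\rfloor$ and $n_2=n-n_1$. Then $n_1<\delta^2n_2$ for large $n$. The Gilbert--Varshamov bound gives a code $C$ of distance at least $3\delta n_2$ and size at least $2^{(1-h(3\delta))n_2}=2^{(1-o(1))n}$.

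Take the largest $a$ for which the size bound in the Menu Lemma is at most $|C|$. Since $d=o(n^{1/5})$, the term $k\log k$ is $o(n)$, and so $a=(1-o(1))\sqrt{2n/(2d-1)}$. The menu uses $k\ell=O(n/\log n)\le n_1$ variables, and we pad its solutions with zeros. Label $C$ so that every instance on the menu occurs, and form the combined instance.

The adversary draws the first $n_1$ columns uniformly. It then picks a codeword $\sigma$ for which $\cS_\sigma$ has the most Pareto optima. Each remaining column is drawn uniformly from $[0,1]^d$ or $[-1,0]^d$, according as the corresponding bit of $\sigma$ is $1$ or $0$. This is an adaptive $1$-source. By the two lemmas, $|\PO|\ge2^{da-1}$ with probability $1-o(1)$. \qed

\subsection{The planted experiment}

For the upper bound, fix $n\ge2$, an instance and an adaptive $\phi$-source. Also fix an integer $k\ge0$ such that
\begin{equation}\label{eq:k}
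q:=\Pr\bigl[|\PO|\ge2^k\bigr]\ge2^{-k}.
\end{equation}
Our task is to bound $k$. In the \emph{planted experiment} we draw $V$ conditioned on $|\PO|\ge2^k$, and then draw $x$ uniformly from $\PO$. We write $\Pr^*$ and $\Ex^*$ for this experiment. All entropies and mutual informations refer to it.

For $y\in\cS$ define, under the original law of $V$,
\[
w(y)=\frac{1[\,y\in\PO,\ |\PO|\ge2^k\,]}{q\,|\PO|},\qquad w_j(y)=\Ex[w(y)\mid V_{\le j}].
\]
Then $\Ex\sum_yw_j(y)=1$, and for every nonnegative function $f$,
\begin{equation}\label{eq:change}
\Ex^*f(V_{\le j},x)=\Ex\sum_{y\in\cS}w_j(y)f(V_{\le j},y).
\end{equation}
Let $A_j=\{y\in\cS:y^{>j}=x^{>j}\}$, and extend $w_j$ additively to sets. Define
\[
\alpha_j=\log\frac{w_j(x)}{w_{j-1}(x)},\qquad
\lambda_j=\log\frac{w_j(A_j)}{w_{j-1}(A_j)}.
\]
These measure how lucky the column $V_j$ was for $x$ and for its suffix, respectively. Note that $\lambda_j$ is determined by $(V_{\le j},x^{>j})$.

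\begin{named}{Budget Lemma}
$\sum_j\Ex^*(\alpha_j-2)^+\le n$ and $\sum_j\Ex^*(\lambda_j-2)^+\le n$.
\end{named}

\subsection{Fragile solutions}

For real $s\ge0$ put
\[
\eps_s=\frac{2^{-s}}{d(2\phi)^d},\qquad
\Gamma=\log\bigl(4nd(2\phi)^d\bigr),\qquad
\rho=(n\log^2n)^{1/3}.
\]
Thus $\eps_s\le1$ and $4n/\eps_s=2^{s+\Gamma}$. A \emph{$j$-rival} of $x$ is an earlier solution $y$ with $y^{>j}=x^{>j}$ and $y^j\ne x^j$. We call $x$ \emph{$s$-fragile at $j$} if no $j$-rival $y$ has $Vy\ge Vx$, but some $j$-rival has $Vy\ge Vx-\eps_s\one$. Let $F_j(s)$ be this event. It is determined by $(V_{\le j},x)$.

The next three lemmas say that fragility requires luck, that a large Pareto set requires fragility, and that luck mostly belongs to the suffix.

\begin{named}{Fragility Lemma}
For all $j$ and $s\ge0$, \ $\Pr^*[F_j(s)\wedge(\alpha_j\le s-\log n)]\le1/n$.
\end{named}

\begin{named}{Branching Lemma}
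Let $s\ge0$, and for each $j$ let $L_j$ be an event determined by $(V_{\le j},x^{>j})$. Then
\[
k-d(s+\Gamma)\le\sum_j\Pr^*[L_j]+\log n\cdot\sum_j\Pr^*[F_j(s)\wedge\neg L_j]+2.
\]
\end{named}

\begin{named}{Suffix Lemma}
There is a positive $\Delta=O(\rho+d\Gamma)$ such that
\[
\sum_j\Pr^*[\alpha_j-\lambda_j>\Delta]=O(d\rho/\log n).
\]
The implied constants are absolute.
\end{named}

\subsection{Proof of the Main Theorem: the upper bound}

For $u\ge0$, let $L_j$ be the event $\lambda_j>u+2$, and let $s=u+2+\Delta+\log n$. If $L_j$ fails, then either $\alpha_j\le s-\log n$ or $\alpha_j-\lambda_j>\Delta$. The Fragility and Suffix Lemmas therefore give
\[
\sum_j\Pr^*[F_j(s)\wedge\neg L_j]\le1+O(d\rho/\log n).
\]
By the Branching Lemma there is a $D=O(d\rho+d^2\Gamma)$, independent of $u$ and $k$, such that
\[
\sum_j\Pr^*[\lambda_j-2>u]\ge k-D-du.
\]
Integrating over $u\ge0$ and using the Budget Lemma,
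\[
n\ge\int_0^\infty(k-D-du)^+\,\mathrm{d}u=\frac{((k-D)^+)^2}{2d}.
\]
So every $k$ satisfying~\eqref{eq:k} is at most $\sqrt{2dn}+D$. Now
\[
\Ex|\PO|\le\sum_{k=0}^n2^{k+1}\Pr\bigl[|\PO|\ge2^k\bigr],
\]
and each term for which~\eqref{eq:k} fails is at most $2$. Hence
\[
\log\Ex|\PO|\le\sqrt{2dn}+O\Bigl(d\,(n\log^2n)^{1/3}+d^2\log(nd)+d^3\log(2\phi)\Bigr).
\]
The error term is $o(\sqrt{dn})$ when $\phi\ge1$ and $d^5\log^2(2\phi)=o(n)$. \qed

\section{The Menu Lemma}\label{sec:menu}

We work modulo $2$, so that a uniform value in $[-1,1]$ is uniform on the circle $\R/2\Z$. We use the following standard fact, which is checked by computing Fourier coefficients. If $v$ is uniform on a torus $(\R/2\Z)^r$ and $z_1,z_2,\dots\in\Z^r$ are linearly independent, then the products $v\cdot z_i$ are independent and uniform on $\R/2\Z$.

Let $W=V^1+\dots+V^d$. Modulo $2$, the rows $W,V^2,\dots,V^d$ are independent and uniform.

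\subsection{Frames}

A \emph{frame} is a $k\ell\times k$ matrix $Z$ obtained by stacking $\ell$ signed permutation matrices. Its columns $Z_1,\dots,Z_k$ have disjoint supports. Let $z^-$ be the indicator vector of the rows containing a $-1$. For $y\in\{0,1\}^k$, the vectors
\[
x(y)=Zy+z^-
\]
are distinct elements of $\{0,1\}^{k\ell}$. Given $m\in\Z^k$, the instance $\cS(Z,m)$ consists of these vectors, listed in increasing lexicographic order of the \emph{key} $(m\cdot y,y^1,\dots,y^k)$.

Put $\eta=1/(2k^2)$ and define intervals
\[
I_i=\begin{cases}
2^{-i}\,[1-i\eta,\ 1-(i-1)\eta]&\text{for }i\le a,\\
[0,\ 2^{-a}\eta]&\text{for }a<i\le k.
\end{cases}
\]
A frame is \emph{aligned} if $WZ_i\in2\Z+I_i$ for all $i$. For a fixed frame these $k$ conditions are independent, and each has probability at least $\omega:=2^{-a}/(4k^2)$. The probability $p$ of alignment satisfies
\begin{equation}\label{eq:p}
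\log(1/p)=\sum_{i=1}^k\min(i,a)+k\log(4k^2)=(d-\tfrac12)a^2+O(k\log k).
\end{equation}
Call $y$ \emph{spoiled} if some $y'\ne y$ agrees with it in the first $a$ coordinates and satisfies
\[
V^tZ(y'-y)\in[0,\,2^{-a}/(2k)]\qquad\text{for }t=2,\dots,d.
\]

\begin{claim}\label{cl:opt}
If $Z$ is aligned, there is an $m\in\{-d\ell,\dots,d\ell\}^k$ such that $x(y)$ is Pareto optimal in $\cS(Z,m)$ for every unspoiled $y$.
\end{claim}
\begin{proof}
Write $WZ_i=2m_i+\theta_i$ with $\theta_i\in I_i$. Since $|WZ_i|\le d\ell$, the vector $m$ is in the stated range. We have $\sum_{i>a}\theta_i\le2^{-a}/(2k)$ and $\sum_i\theta_i<2$. For $i\le a$ we have $\theta_i=b_i2^{-i}$, where $1\ge b_1\ge\dots\ge b_a\ge1/2$. Hence
\[
\theta_i-\sum_{i<i'\le a}\theta_{i'}\ge b_i2^{-a}>\sum_{i'>a}\theta_{i'}\qquad(i\le a).
\]
Let $x(y')$ be earlier than $x(y)$. If their keys differ within the first $a+1$ entries, these inequalities give $Wx(y')<Wx(y)$, which rules out domination. Otherwise $WZ(y'-y)\le2^{-a}/(2k)$. In that case domination would put every entry of $VZ(y'-y)$ in $[0,2^{-a}/(2k)]$, so $y$ would be spoiled.
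\end{proof}

For $d=1$ nothing is spoiled, because $k=a$. For $d\ge2$, conditioned on alignment, a fixed $y$ is spoiled with probability at most
\[
2^{(d-1)a}\bigl(2^{-a}/(4k)\bigr)^{d-1}\le1/(4k).
\]
Call a frame \emph{wasted} if it is aligned and more than half of the vectors $y$ are spoiled. By Markov's inequality, a fixed frame is wasted with probability at most $p/(2k)$.

\subsection{Two random frames}

\begin{claim}\label{cl:pair}
Two independent, uniformly random frames $Z,Z'$ are both aligned with probability at most $(1+1/k)p^2$.
\end{claim}
\begin{proof}
Suppose the matrix $[Z\ Z']$ has nullity $c$. Keeping only the conditions for $2k-c$ linearly independent columns, we see that both frames are aligned with probability at most $p^2\omega^{-c}$. It remains to bound the distribution of the nullity.

Let the blocks of the two frames be $P_r$ and $P_r'$. The nullity is the dimension of the space of vectors $u$ for which $(P_r')^{-1}P_ru$ does not depend on $r$. This is the common fixed space of the matrices
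\[
P_1^{-1}P_1'(P_r')^{-1}P_r,\qquad r=2,\dots,\ell,
\]
which are independent uniform signed permutations. The space is defined by equations of the form $u^i=\pm u^{i'}$. It therefore has a basis of $\{0,\pm1\}$-vectors with disjoint supports.

The signed permutations act on $c$-tuples of nonzero $\{0,\pm1\}$-vectors with disjoint supports. An orbit $\mathcal O$ is determined by the support sizes $k_1,\dots,k_c$, so there are at most $k^c$ orbits. With $k_0=k-k_1-\dots-k_c$,
\[
|\mathcal O|=\frac{2^{k-k_0}\,k!}{k_0!\,k_1!\cdots k_c!}\ge\frac{k!}{(k-c)!}\ge(k/e)^c\ge k^{c/2}.
\]
For the first inequality, the denominator is at most $(k-c)!$ if $k_0\ge1$. If $k_0=0$ it is at most $(k-c+1)!$, and the factor $2^k$ makes up the difference.

A uniform signed permutation fixes a given tuple in $\mathcal O$ with probability $1/|\mathcal O|$. So the nullity is at least $c$ with probability at most
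\[
\sum_{\mathcal O}|\mathcal O|^{2-\ell}\le\bigl(k^{1-(\ell-2)/2}\bigr)^c\le\bigl(k^{-5}2^{-a}\bigr)^c\le(\omega/k^2)^c.
\]
The probability in the claim is thus at most $p^2(1+\sum_{c\ge1}k^{-2c})\le(1+1/k)p^2$.
\end{proof}

\subsection{Choosing the menu}

Draw $N=\lceil k/p\rceil$ independent uniform frames. Let $X$ count the aligned ones and $X'$ the wasted ones. Then $\Ex X=Np\ge k$, and Claim~\ref{cl:pair} gives $\mathrm{Var}(X)\le(2/k)(Np)^2$. Hence $\Pr[X\le Np/2]\le8/k$. Markov's inequality gives $\Pr[X'\ge Np/2]\le1/k$.

So with probability at least $1-9/k$, some frame is aligned and not wasted. Fix a list of frames for which this holds with probability at least $1-9/k$ over $V$ alone. The menu consists of all $\cS(Z,m)$ with $Z$ on the list and $m\in\{-d\ell,\dots,d\ell\}^k$. Its size is $N(2d\ell+1)^k$, which is as required by~\eqref{eq:p} and $d\ell=O(k)$. Claim~\ref{cl:opt} supplies the $2^{k-1}$ Pareto optima. \qed

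\section{The Budget and Fragility Lemmas}\label{sec:budget}

We return to the planted experiment and record two facts. First, for any integrable random variable $U$,
\begin{equation}\label{eq:plus}
\Ex^*2^{-U}\le1\quad\Longrightarrow\quad\Ex^*(U-2)^+\le\Ex^*U.
\end{equation}
This follows from the inequality $(u-2)^+\le u+(2^{-u}-1)\log e$.

Second, write $P(x\mid A)$ for the planted conditional probability, given $A$, of the solution that was actually drawn. For any random variables $A$ and $B$,
\begin{equation}\label{eq:info}
\Ex^*\frac{P(x\mid A)}{P(x\mid A,B)}\le1,\qquad
\Ex^*\log\frac{P(x\mid A,B)}{P(x\mid A)}=I(x;B\mid A)\ge0.
\end{equation}
The first inequality is seen by conditioning on $(A,B)$ and summing over $x$. All logarithms of this kind are integrable because $\cS$ is finite.

\begin{proof}[Proof of the Budget Lemma]
By~\eqref{eq:k} we have $w_n=w\le1$, and by~\eqref{eq:change} the planted law of $x$ is $w_0$. The sum of the $\alpha_j$ telescopes, so
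\[
\sum_j\Ex^*\alpha_j\le\Ex^*\log\frac1{w_0(x)}=H(x)\le n.
\]
Given $V_{\le j}$, the planted law of $x$ is proportional to $w_j$. Therefore
\begin{equation}\label{eq:diff}
\alpha_j-\lambda_j=\log\frac{P(x\mid V_{\le j},x^{>j})}{P(x\mid V_{<j},x^{>j})},
\end{equation}
and~\eqref{eq:info} gives $\Ex^*\lambda_j\le\Ex^*\alpha_j$. By~\eqref{eq:change}, both $\Ex^*2^{-\alpha_j}$ and $\Ex^*2^{-\lambda_j}$ are at most $\Ex\sum_yw_{j-1}(y)=1$. Now apply~\eqref{eq:plus}.
\end{proof}

Let $U\subseteq\R^d$ be closed upwards. Its \emph{$\eps$-shell} is the set of $v\notin U$ with $v+\eps\one\in U$. Add $\eps$ to the coordinates of such a $v$ one at a time, and note the step at which it enters $U$. This covers the shell by $d$ sets, the $i$'th of which meets every line in direction $i$ in an interval of length at most $\eps$. In particular, the shell has volume at most $d2^{d-1}\eps$ inside $[-1,1]^d$.

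\begin{proof}[Proof of the Fragility Lemma]
Fix a solution $z$ and the columns $V_{<j}$. For each $j$-rival $y$ of $z$ we have $V(y-z)=c_y\pm V_j$. Here $c_y$ is fixed, and the sign is the same for all rivals. So $z$ is $s$-fragile at $j$ exactly when $\pm V_j$ lies in the $\eps_s$-shell of $\bigcup_y\{v:v\ge-c_y\}$. Under the original law, this has conditional probability at most $\phi^dd2^{d-1}\eps_s\le2^{-s}$.

The condition $\alpha_j\le s-\log n$ says that $w_j(x)\le(2^s/n)w_{j-1}(x)$. By~\eqref{eq:change}, the probability in the lemma is at most
\[
\frac{2^s}{n}\,\Ex\sum_zw_{j-1}(z)\,1[z\text{ is $s$-fragile at }j]\le\frac1n\,\Ex\sum_zw_{j-1}(z)=\frac1n.\qedhere
\]
\end{proof}

\section{The Branching Lemma}\label{sec:branch}

Fix $s\ge0$. Let $\xi$ be uniform on $[0,\eps_s)^d$ and independent of $(V,x)$. Define the \emph{blurred positions}
\[
Y_j=V_{\le j}\,x^{\le j}+\xi,\qquad j=0,\dots,n.
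\]
They lie in a fixed cube of volume at most $(4n)^d$. Put
\begin{align*}
g_j&=H(x\mid V_{\le j},x^{>j},Y_j),\\
\beta_j&=H(x^j\mid V_{\le j},x^{>j},Y_j),\\
\iota_j&=I(x;V_j\mid V_{<j},x^{\ge j},Y_{j-1}).
\end{align*}
We bound $\sum_j\beta_j$ from both sides.

\paragraph{From below.} Given $V_j$ and $x^j$, the vectors $Y_j$ and $Y_{j-1}$ determine each other. The chain rule therefore gives
\[
g_j=\beta_j+H(x\mid V_{\le j},x^{\ge j},Y_{j-1})=\beta_j+g_{j-1}-\iota_j.
\]
Since $g_0=0$,
\begin{equation}\label{eq:chain}
\sum_j\beta_j=g_n+\sum_j\iota_j.
\end{equation}
Given $V$, the solution $x$ is uniform on at least $2^k$ points. Comparing the differential entropies of $Y_n$ and $\xi$ shows that $I(x;Y_n\mid V)\le d\log(4n/\eps_s)$. Hence
\begin{equation}\label{eq:below}
\sum_j\beta_j\ge g_n\ge k-d(s+\Gamma).
\end{equation}

\paragraph{From above.} We guess $x^j$ from $(V_{\le j},x^{>j},Y_j)$. Consider the solutions $y$ with
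\[
y^{>j}=x^{>j}\qquad\text{and}\qquad Y_j-V_{\le j}\,y^{\le j}\in[0,\eps_s)^d.
\]
The true $x$ is one of them. Take the earliest such $y$ and guess $y^j$. If the guess is wrong, then $y$ is a $j$-rival of $x$ with $Vy\ge Vx-\eps_s\one$. As $x$ is Pareto optimal, $F_j(s)$ then occurs.

Let $e_j$ be the indicator that the guess is wrong and $L_j$ fails. Outside $L_j$, the guess and $e_j$ together determine $x^j$. On $L_j$ at most one bit of uncertainty remains. Since the conditioning determines whether $L_j$ occurs,
\[
\beta_j\le\Pr^*[L_j]+h(\Ex^*e_j).
\]
Gibbs' inequality gives $h(t)\le t\log n+\log(1+1/n)$. Summing over $j$, we get
\begin{equation}\label{eq:above}
\sum_j\beta_j\le\sum_j\Pr^*[L_j]+\log n\cdot\sum_j\Pr^*[F_j(s)\wedge\neg L_j]+2.
\end{equation}
Together with~\eqref{eq:below}, this proves the lemma. \qed

\section{The Suffix Lemma}\label{sec:suffix}

We use the notation of Section~\ref{sec:branch} at the coarse scale $s=\rho/d+\log n+2$, and we prove the lemma with
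\[
\Delta=\rho+d(s+\Gamma)+2\log n+3=O(\rho+d\Gamma).
\]
The plan is to split $\alpha_j-\lambda_j$ into two parts. One is due to the bit $x^j$ and the coarse position $Y_{j-1}$, and is rarely large. The other has small total expectation.

By the Fragility Lemma, the Budget Lemma and Markov's inequality,
\[
\sum_j\Pr^*[F_j(s)]\le1+\sum_j\Pr^*[\alpha_j-2>\rho/d]\le1+nd/\rho.
\]
Apply~\eqref{eq:above} with every $L_j$ empty, and then~\eqref{eq:chain} with $g_n\ge0$. This gives
\[
\sum_j\iota_j\le(1+nd/\rho)\log n+2.
\]
Define
\[
\gamma_j=\log\frac{P(x\mid V_{\le j},x^{\ge j},Y_{j-1})}{P(x\mid V_{<j},x^{\ge j},Y_{j-1})}.
\]
By~\eqref{eq:info} and~\eqref{eq:plus}, $\Ex^*(\gamma_j-2)^+\le\iota_j$. Since $\rho^3=n\log^2n$, it follows that
\begin{equation}\label{eq:gamma}
\sum_j\Pr^*[\gamma_j>\rho+2]\le\frac1\rho\sum_j\iota_j=O(d\rho/\log n).
\end{equation}

By~\eqref{eq:diff} we have $\alpha_j-\lambda_j=\gamma_j+\log R_1+\log R_2$, where
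\[
R_1=\frac{P(x\mid V_{\le j},x^{>j})}{P(x\mid V_{\le j},x^{\ge j},Y_{j-1})},\qquad
R_2=\frac{P(x\mid V_{<j},x^{\ge j},Y_{j-1})}{P(x\mid V_{<j},x^{>j})}.
\]
By~\eqref{eq:info}, $\Ex^*R_1\le1$. To handle $R_2$, let $f$ be the conditional density of the pair $(x^j,Y_{j-1})$ given $(V_{<j},x^{>j})$, with respect to counting measure times Lebesgue measure. If all of $x$ is given as well, this density becomes $\eps_s^{-d}$ on its support. So Bayes' rule gives $R_2=\eps_s^{-d}/f(x^j,Y_{j-1})$. The conditional expectation of $1/f$ is the measure of $\{f>0\}$, which is at most $2(4n)^d$. Thus $\Ex^*R_2\le2^{1+d(s+\Gamma)}$.

By Markov's inequality, except with probability $2/n$,
\[
\log R_1+\log R_2\le2\log n+1+d(s+\Gamma).
\]
Therefore $\Pr^*[\alpha_j-\lambda_j>\Delta]\le\Pr^*[\gamma_j>\rho+2]+2/n$. Sum over $j$, and use~\eqref{eq:gamma} and $\rho\ge\log n$. \qed

\section{The Limited Independence Theorem}

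Adding independent uniform rows to $V$ can only enlarge $\PO$, so we may assume $d=1$.

\paragraph{Hiding the selection.} Fix $0<\nu<1/2$. Choose constants $h(\nu)<\tau_0<\tau<1$ and $0<\delta<1/6$ with $h(3\delta)<1-\tau$. Take uniformly random nested linear codes $C_0\subset C\subseteq\mathbb F_2^{n_2}$ of dimensions $\lfloor\tau_0n_2\rfloor$ and $\lfloor\tau n_2\rfloor$. A union bound over low-weight words shows that, with probability $1-o(1)$, the code $C$ has distance at least $3\delta n_2$ and $C_0^\perp$ has distance more than $\nu n_2$. Fix such a pair. Any $\lfloor\nu n_2\rfloor$ coordinates of a uniform element of a coset of $C_0$ are then independent fair bits.

Let $\zeta=\zeta(\nu)>0$ be a sufficiently small constant. Consider a menu of at most $2^{\zeta n}$ instances on $n_1\le\zeta n$ variables, and put $n_2=n-n_1$. Then $n_1<\delta^2n_2$, and we can label $C$ so that the label is constant on each coset of $C_0$ and every instance occurs.

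After the first $n_1$ values are drawn, pick a coset whose instance has the most Pareto optima. Let the selectors spell a uniform element of that coset, with independent uniform absolute values. Conditioned on the first $n_1$ values, any $\lfloor\nu n_2\rfloor$ selectors are independent and uniform on $[-1,1]$. By the Selection Lemma, with probability $1-o(1)$ the combined instance has at least as many Pareto optima as the best instance on the menu.

\paragraph{Every $\kappa<1/2$.} Take $\nu>\kappa$ and use the Menu Lemma with $a=\lfloor\sqrt{\zeta n}\rfloor$. The first $n_1=o(n)$ values are fully independent, and $\nu n_2>\kappa n$ for large $n$. We obtain $2^{a-1}$ Pareto optima with probability $1-o(1)$.

\paragraph{Small $\kappa$.} Take $\nu=1/4$, and let $n_1$ be the largest multiple of $24$ not exceeding $\zeta n/2$. We use Gallager's theorem on the distance of regular low-density codes~\cite[Chapter~2]{Gal63}, in the following form. There is a constant $\kappa_0>0$ such that, for all large $n_1$ divisible by $24$, some $0/1$ matrix $G$ of size $(n_1/8)\times n_1$ has $3$ ones in each column, has $24$ ones in each row, and has every set of at most $\kappa_0n_1$ columns linearly independent over $\mathbb F_2$. Such columns are also independent over $\mathbb Q$.

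The vector $Gx$ takes at most $25^{n_1/8}$ values for $x\in\{0,1\}^{n_1}$. So some set $T=\{x:Gx=b\}$ has at least $2^{0.4n_1}$ elements. Draw $\theta$ uniformly from $[0,2)^{n_1/8}$, and for $j\le n_1$ put
\[
V_j=2^{-j}+\theta\cdot G_j-2m_j,
\]
where $m_j\in\{0,1,2,3\}$ is chosen so that $V_j\in[-1,1)$. By the fact at the start of Section~\ref{sec:menu}, any $\lfloor\kappa_0n_1\rfloor$ of these values are independent and uniform. For $x\in T$,
\[
Vx=\theta\cdot b+\sum_j(2^{-j}-2m_j)x^j.
\]
These numbers are distinct, even modulo $2$, and their order depends only on $m$. For each $m$, put on the menu the set $T$ listed in increasing order of the last sum. The menu has $4^{n_1}\le2^{\zeta n}$ entries, and in the entry for the true $m$ every solution is Pareto optimal. Hiding the selection as above gives $2^{\Omega(n)}$ Pareto optima with $\Omega(n)$-wise independent values. \qed

\section{The Moment Theorem}

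\paragraph{Upper bound.} Fix the densities. Let $M_c$ be the maximum of $\Ex[|\PO|^c]$ over all instances, with $M_0=1$. Put $\eps=1/(2^{c+1}nd\phi)$, and partition $[-n,n]^d$ into at most $R=(4n/\eps)^d$ boxes of side at most $\eps$.

Call $x$ \emph{$j$-exposed} if, among the earlier solutions $y$ with $y^j\ne x^j$, none has $Vy\ge Vx$ but one has $Vy\ge Vx-\eps\one$. In each box, every Pareto optimum except the earliest is $j$-exposed for some $j$. Given the other columns, a fixed $x$ is $j$-exposed only if $\pm V_j$ lies in a fixed $\eps$-shell. The entries of $V_j$ are independent, so the covering in Section~\ref{sec:budget} bounds this probability by $d\phi\eps$.

Let $Q_j$ be the union of the Pareto sets of the two instances $\{x\in\cS:x^j=0\}$ and $\{x\in\cS:x^j=1\}$. This set contains $\PO$, does not depend on $V_j$, and satisfies $\Ex[|Q_j|^c]\le2^cM_c$. Moreover,
\[
|\PO|^c\le R\,|\PO|^{c-1}+\sum_j|Q_j|^{c-1}\cdot\#\{x\in Q_j:x\text{ is $j$-exposed}\}.
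\]
Taking expectations for a maximizing instance,
\[
M_c\le RM_{c-1}+nd\phi\eps\,2^cM_c=RM_{c-1}+M_c/2.
\]
So $M_c\le2RM_{c-1}\le(16dn^2\phi)^d\,2^{dc}M_{c-1}$, and the bound follows by induction.

\paragraph{Lower bound.} Apply the Menu Lemma with $a=\lfloor dc/(2d-1)\rfloor$. For fixed $d$ and large $c\le\sqrt n$, it uses $O(c^2/\log c)\le n$ variables. By averaging, some single instance on the menu has at least $2^{da-1}$ Pareto optima with probability at least $2^{-(d-1/2)a^2-O(c\log c)}$. For that instance,
\[
\log\Ex\bigl[|\PO|^c\bigr]\ge cda-(d-\tfrac12)a^2-O(c\log c)=\frac{d^2c^2}{4d-2}-O(c\log c).
\]
This completes the proof. \qed

\section{Conclusion}

For $d\ge2$ our exponents differ by the factor $\sqrt{2-1/d}$. We suspect that the lower bound is the truth. Our upper bound charges a coordinate only for the near-ties it creates when it is drawn, whereas in our example it must also be accurate enough for near-ties created later.

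We do not know whether $\kappa n$-wise independence gives a polynomial bound for some $\kappa<1$. Our way of hiding the selection stops at $\kappa=1/2$, because a binary code of larger relative distance has only boundedly many words. It would also be interesting to find the exact constant in the Main Theorem for $1/2<\phi<1$, where the adversary can bias the sign of a value but cannot dictate it.

\end{document}
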